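# Integral Functionals and the Euler-Lagrange Inclusion without Interior Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a Banach space and let $z$ be a weak local solution of

$$(P)\qquad \text{minimize}\quad J(x)=\int_0^1L_t(x,\dot x)\,dt,\qquad x\in A^p_X ,$$

where $L_t$ is lower semicontinuous, and need not be convex or locally Lipschitz. Lai's Euler-Lagrange inclusion requires an open cone of constant directions in which $L_t$ is one-sidedly Lipschitz. We replace these directions by vector fields with a modulus of continuity $m$. Their values may have empty interior in the state variable. Along the subspace in which the fields are rough, $L_t$ is assumed to have a modulus $\omega$ in the state and an upper first-order expansion in the velocity with remainder $\Psi$. Put $\mu(r)=\inf_{0<\sigma\le1}(\Psi(\sigma)+\omega(\sigma r))/\sigma$.

Suppose that the fields satisfy a qualification and generate the epigraph of Rockafellar's derivative. We prove the inclusion under a Dini condition on $m$ and $\mu$, and also when the momentum has bounded variation and

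$$\liminf_{r\downarrow0}\ m(r)\mu(r)/r=0 .$$

The inclusion has Fritz John form, and it is normal if $L$ is integrably Lipschitz in the velocity. The adjoint is differentiated along the fields. The inclusion holds almost everywhere if $\dim X<\infty$, and at almost every point of weak* differentiability in general. For every triple $(\omega,\Psi,m)$ violating the displayed condition we give a counterexample. For powers $r^\beta,\sigma^q,r^\theta$ with $0<\beta<1<q$, the exact condition is $\theta>q(1-\beta)/(q-\beta)$. We also show that the absolute continuity asserted in Lai's theorem can fail, and we recover a corrected form of that theorem.

2020 MSC: Primary 49K27; Secondary 49J52, 49K05.

Key words: Euler-Lagrange inclusion, pseudo locally Lipschitz, descent field, modulus of continuity, Young integral.

## 1. Introduction

An optimal control problem takes the form $(P)$ when its constraints are written as penalties and the control is minimized out. The resulting Lagrangian is seldom differentiable. In place of the Euler-Lagrange equation one looks for an adjoint function $\alpha:[0,1]\to X^*$ with

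$$(\dot\alpha(t),\alpha(t))\in\partial^\uparrow L_t(z(t),\dot z(t))\quad\text{for a.a. }t. \tag{1.1}$$

Rockafellar [15] treated convex problems and Clarke [3] locally Lipschitz ones. In $\mathbb R^n$, finer inclusions under weaker hypotheses were obtained by Ioffe and Rockafellar [11], Clarke [4] and Ioffe [10]. For infinite-dimensional spaces see Mordukhovich [13] and Garrido, Pérez-Aros and Vilches [7]. These theorems control the dependence on the state by a condition of Lipschitz or bounded slope type. Without such control, necessary conditions of other kinds are known; see Bettiol and Mariconda [1] and Gratwick [9].

Lai [12, Theorem 1], reporting on work with J. W. Chen, states (1.1) for a continuous $L_t$ when $X^*$ is separable. His main assumption is that the cones $\operatorname{Dom}L_t^\uparrow(z,\dot z;\cdot)$ have a common interior point, and that $L_t$ is pseudo locally Lipschitz in each interior direction. A term as simple as $|g(t,x)|^\beta$, $0<\beta<1$, violates both this assumption and those of Lipschitz type. At a regular zero of $g$ the cone is a hyperplane, and this hyperplane turns as $(t,x)$ varies.

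We ask how irregularly the directions may turn before (1.1) breaks down. The results are in Section 4.

- Theorem 1 proves the inclusion under hypotheses (H1)–(H4) of Section 3, in the sense described in the abstract. Interior points are required only in the velocity variable. Neither separability nor convexity is assumed.
- Theorem 2 shows that the condition on the moduli is necessary. The criterion is therefore exact for arbitrary moduli when the momentum has bounded variation, and for power moduli without that restriction. In the remaining cases there is a gap between conditions (A) and (B) below.
- Theorem 3 specializes Theorem 1 to Lai's setting. It dispenses with the separability of $X^*$, the common direction, and hypotheses (iii) and (iv) of [12]. The adjoint has bounded variation, as is familiar from state constraints [16]. We obtain normality and absolute continuity only under additional conditions. Example 2 shows that the absolute continuity claimed in [12] is false in general.

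Several tools are borrowed. Lemma 1 is Young's integration argument [18], and Lemma 2 is an ordering argument of Brezis–Browder type [2]. For quadratic growth, the Hölder exponent in Lemma 3 is that of Giaquinta and Giusti [8]. The scales in Theorem 2 are chosen as in Oskolkov [14]. Thresholds that come from balancing a smoothing error against an integrability condition occur in Onsager's problem [5] and, closer to our subject, in De Lellis and Inauen's work on $C^{1,1/2}$ isometric embeddings [6].

## 2. Preliminaries and Definitions

Let $T=[0,1]$. For $1\le p\le\infty$, $A^p_X$ consists of the arcs $x(t)=x(0)+\int_0^t\dot x$ with $\dot x\in L^p(T,X)$. The space $X\times X$ has the maximum norm, and $B_E$ is the closed unit ball of a Banach space $E$.

If $f:E\to(-\infty,+\infty]$ is finite at $x$, its *generalized directional derivative* is

$$f^\uparrow(x;d)=\sup_{\varepsilon>0}\ \limsup_{\substack{(y,r)\to(x,f(x)),\ r\ge f(y)\\ \tau\downarrow0}}\ \inf_{|d'-d|<\varepsilon}\frac{f(y+\tau d')-r}{\tau}.$$

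We use two results of Rockafellar [17].

(R1) The epigraph of $f^\uparrow(x;\cdot)$ is a closed convex cone containing $0$.

(R2) Let $f$ be continuous and put $f^\circ(x;d)=\limsup_{y\to x,\,d'\to d,\,\tau\downarrow0}(f(y+\tau d')-f(y))/\tau$. If $f^\circ(x;d)<+\infty$ for some $d$, then the set of such $d$ is $\operatorname{Int}\operatorname{Dom}f^\uparrow(x;\cdot)$, and $f^\uparrow(x;\cdot)=f^\circ(x;\cdot)$ on this set.

For $\lambda_0\in\{0,1\}$ we write

$$\lambda_0\circ\partial^\uparrow f(x)=\{\zeta\in E^*:\ \langle\zeta,d\rangle\le\lambda_0r\ \text{ for all }(d,r)\in\operatorname{epi}f^\uparrow(x;\cdot)\}.$$

This is the generalized subgradient $\partial^\uparrow f(x)$ if $\lambda_0=1$, and the cone of singular subgradients if $\lambda_0=0$.

A *modulus* is a continuous, concave, strictly increasing function on $[0,\infty)$ that vanishes at $0$. Fix two moduli $\omega,m$ and a convex function $\Psi$ on $[0,\infty)$ with $\Psi(0)=0$, $\Psi(\sigma)>0$ for $\sigma>0$, and $\Psi(\sigma)=o(\sigma)$ as $\sigma\downarrow0$. Put

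$$\mu(r)=\inf_{0<\sigma\le1}\frac{\Psi(\sigma)+\omega(\sigma r)}{\sigma},\qquad \bar\mu(r)=\int_0^r\frac{\mu(\rho)}{\rho}\,d\rho .$$

The function $\mu$ is concave and nondecreasing, $\mu(0+)=0$, and $\omega\le\mu\le\bar\mu$. If $\bar\mu$ is finite, it is concave. We consider the conditions

$$\text{(A)}\quad\liminf_{r\downarrow0}\frac{m(r)\mu(r)}{r}=0,\qquad\qquad\text{(B)}\quad\int_0^1\frac{m(r)\bar\mu(r)}{r^2}\,dr<\infty .$$

Condition (B) implies (A). Condition (A) holds whenever $m$ or $\omega$ is linear.

Suppose that $\omega,\Psi,m$ are multiples of $r^\beta,\sigma^q,r^\theta$, where $0<\beta<1<q$ and $0<\theta\le1$. Then $\mu$ and $\bar\mu$ are comparable on $[0,1]$ to $r^\gamma$, with $\gamma=\beta(q-1)/(q-\beta)$. Both (A) and (B) then say that $\theta+\gamma>1$, that is,

$$\theta>\frac{q(1-\beta)}{q-\beta}. \tag{2.1}$$

For a Banach space $Y$ and $g:T\to Y$, let $[g]$ be the least constant such that $|g(t)-g(t')|\le[g]\,m(|t-t'|)$. Let $Qg$ be the piecewise affine interpolant of $g$ on the uniform mesh of size $\delta$, where $1/\delta\in\mathbb N$. Then

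$$\|Qg-g\|_\infty\le[g]m(\delta),\qquad\operatorname{Lip}Qg\le[g]\frac{m(\delta)}\delta,\qquad[Qg]\le3[g]. \tag{2.2}$$

The third bound follows from the first when $|t-t'|\ge\delta$, and from the second and concavity when $|t-t'|<\delta$.

**Lemma 1.** *Let $\pi:T\to Y^*$. Assume either that $\pi$ has bounded variation, or that (B) holds and $\|\pi(t)-\pi(t')\|\le C\bar\mu(|t-t'|)$. If $[g]<\infty$, then $M(t)=\int_0^t\langle\pi,dg\rangle$ exists as a limit of left Riemann sums and is continuous in $t$. Moreover:*

*(i) if $g_n\to g$ uniformly and $\sup_n[g_n]<\infty$, the corresponding integrals converge uniformly in $t$;*

*(ii) $\int_T\langle\pi,d(\varphi g)\rangle=\int_T\dot\varphi\langle\pi,g\rangle\,dt+\int_T\varphi\,dM$ for $\varphi\in C^1(T)$;*

*(iii) for a.a. $t$, $\ \int_t^\tau\langle\pi,dg\rangle-\langle\pi(\tau),g(\tau)-g(t)\rangle=o(|\tau-t|)$ as $\tau\to t$.*

**Proof.** Let $I=[t_1,t_2]$ have length $r$, and let $\tau\in I$. We give a bound $R(I)$ for the difference between any Riemann sum over $I$ and $\langle\pi(\tau),g(t_2)-g(t_1)\rangle$.

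In the first case, summation by parts gives $R(I)=2[g]m(r)\operatorname{Var}(\pi;I)$.

In the second case put $V=m\bar\mu$. A partition with $N$ interior points has one whose two neighbors are at most $2r/N$ apart. Deleting this point changes the sum by at most $C[g]V(2r/N)$. By concavity of $m$ and $\bar\mu$,

$$V(2r/N)\le16\,V\Big(\frac r{N+1}\Big)\le16\,r\int_{r/(N+1)}^{r/N}\frac{V(\rho)}{\rho^2}\,d\rho .$$

Delete the interior points one at a time, and then move the remaining tag to $\tau$. This gives $R(I)=C'[g]\,r\int_0^rV(\rho)\rho^{-2}d\rho$.

In both cases $\sum R(I_j)$ tends to $0$ with the mesh of a partition $\{I_j\}$, uniformly for bounded $[g]$. This proves existence, continuity and (i). Also $R(I)=o(r)$ as $I$ shrinks to $t$, for a.a. $t$, which proves (iii). Formula (ii) is clear for piecewise affine $g$, and follows in general from (2.2) and (i). □

**Lemma 2.** *Let $\chi:[0,\lambda]\to E$ be continuous and piecewise affine, and let $K\ni0$ be closed, bounded and convex. Let $f$ be lower semicontinuous on a neighborhood of $\chi([0,\lambda])+\lambda K$ and finite at $\chi(0)$. For $c'\in\mathbb R$ put*

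$$S=\{(s,u):\ 0\le s\le\lambda,\ u\in sK,\ f(\chi(s)+u)\le f(\chi(0))+c's\}.$$

*Suppose that for each $(s,u)\in S$ with $s<\lambda$ there is $d\in\chi'_+(s)+\operatorname{Int}K$ with $f^\uparrow(\chi(s)+u;d)<c'$. Then $S$ contains a point with $s=\lambda$.*

**Proof.** The set $S$ is closed and contains $(0,0)$. Write $(s,u)\preceq(s',u')$ if $s\le s'$ and $u'-u\in(s'-s)K$. This is a partial order because $K$ is convex. On a chain, $u$ is a Lipschitz function of $s$, so the limit as $s$ increases to its supremum is an upper bound. By Zorn's lemma there is a maximal element $(s,u)$.

Suppose $s<\lambda$, and put $x=\chi(s)+u$. For every small $\tau>0$ there is $d'\in\chi'_+(s)+K$ with $f(x+\tau d')\le f(x)+c'\tau$. Then $(s+\tau,\,u+\tau(d'-\chi'_+(s)))$ is a larger element of $S$, a contradiction. □

## 3. Lagrange Problem

Let $L_t:X\times X\to(-\infty,+\infty]$, let $z\in A^1_X$, and suppose that $L_t(z,\dot z)$ is integrable. Put

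$$\Lambda_t(x,v)=L_t(z(t)+x,\dot z(t)+v)-L_t(z(t),\dot z(t)).$$

Fix $\varepsilon_0\in(0,1]$ and let $U$ be the open ball of radius $\varepsilon_0$ about $0$ in $X\times X$. We assume throughout that $\Lambda_t$ is lower semicontinuous on $U$ for a.a. $t$. We also assume that $t\mapsto\Lambda_t(x,\dot x)$ is measurable for every $x\in A_X^\infty$ with $\|x\|_\infty,\|\dot x\|_\infty<\varepsilon_0$.

The arc $z$ is a *weak local solution* if $\int_T\Lambda_t(x,\dot x)\,dt\ge0$ for all such $x$. The integral is taken to be $+\infty$ when the positive part is not integrable. A local solution in any $A^p_X$ is a weak local solution. The endpoints are free, as in [12], unless we say otherwise.

Fix a closed subspace $Y\subset X$. It will contain the rough parts of the directions.

**Definition.** Let $h\in C^1(T,X)$, $w\in C(T,X)$ and $c\in L^1(T)$. Let $G(t,x)\in Y$ be defined for $t\in T$ and $|x|<\varepsilon$, with

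$$|G(t,x)-G(t',x')|\le H\,m(|t-t'|+|x-x'|)$$

for some $H>0$. We call $F=(h,G,w,c)$ a *descent field* if, after decreasing $\varepsilon\le\varepsilon_0$ if necessary, there is $k\in L^1(T)$ such that for a.a. $t$

$$\Lambda_t^\uparrow\big(x,v;\,h(t)+G(t,x),\,w(t)\big)\le k(t)\quad\text{whenever }|x|,|v|<\varepsilon,\ \Lambda_t(x,v)<\infty, \tag{3.1}$$

$$\limsup_{(x,v,\Lambda_t(x,v))\to0}\Lambda_t^\uparrow\big(x,v;\,h(t)+G(t,x),\,w(t)\big)\le c(t). \tag{3.2}$$

The point $(0,0)$ is included in the upper limit. We write $g=G(\cdot,0)$ and call $e=h+g$ the *trace* of $F$.

By (R1), descent fields can be added, and can be multiplied by nonnegative functions of class $C^1$. For $y\in Y$ and any $\varphi\in C^1(T)$, the quadruple $(\varphi y,-\varphi y,0,0)$ is a descent field. A direction $(s,v)$ in which $L$ is pseudo locally Lipschitz in the sense of [12] gives a descent field $(s,0,v,k)$.

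The hypotheses are as follows.

**(H1)** There is a weak* measurable $\pi:T\to Y^*$, the *momentum*, whose norm has an integrable majorant, such that for a.a. $t$

$$\Lambda_t(x+y,v)\le\Lambda_t(x,v)+\omega(|y|),\qquad\Lambda_t(0,y)\le\langle\pi(t),y\rangle+\Psi(|y|)$$

whenever $y\in Y$ and the arguments lie in $U$.

**(H2)** Either (B) holds, or (A) holds and $\pi$ has bounded variation.

**(H3)** (a) There are $h_0,G_0,w_0,c_0$ such that $(h_0,G_0,w_0+u,c_0)$ is a descent field for every $u$ in a neighborhood of $0$ in $C(T,X)$.

(b) For each $t_0\in T$, the vectors $s$ for which some descent field has $h\equiv s$ near $t_0$ span $X$ algebraically.

**(H4)** There are countably many descent fields $F_j$ such that, for a.a. $t$, the closed convex cone generated by $(0,0,1)$ and the vectors $(e_j(t),w_j(t),c_j(t))$ contains $\operatorname{epi}L_t^\uparrow(z,\dot z;\cdot)$.

We call $L$ *Lipschitz in the velocity* if $\Lambda_t(x,v')\le\Lambda_t(x,v)+k(t)|v'-v|$ on $U$, with $0\le k\in L^1$. In that case the fields $(0,0,u,k)$, $\|u\|_\infty\le1$, verify (H3)(a).

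If $Y=X$, then (H3)(b) is automatic. If $Y=\{0\}$ and $m(r)=r$, then (H1) and (H2) are automatic.

**Lemma 3.** *Let $z$ be a weak local solution, with free or fixed endpoints, and assume (H1) and (B). Then there is $\tilde\pi:T\to Y^*$ such that $\|\tilde\pi(t)-\tilde\pi(t')\|\le C\bar\mu(|t-t'|)$ and, for each $y\in Y$, $\langle\tilde\pi,y\rangle=\langle\pi,y\rangle$ a.e.*

**Proof.** Let $|y|=1$, $\pi_y=\langle\pi,y\rangle$, $\kappa=\varepsilon_0/2$ and $0<\sigma\le1$. Let $I,I'\subset T$ be adjacent intervals of length $r$. Let $\psi$ be the tent function on $I\cup I'$ with slopes $\pm\kappa\sigma$. Optimality against $\pm\psi y$ and (H1) give

$$\kappa\sigma\Big|\int_I\pi_y-\int_{I'}\pi_y\Big|\le2r\big(\Psi(\sigma)+\omega(\sigma r)\big).$$

Thus the means of $\pi_y$ over $I$ and $I'$ differ by at most $2\mu(r)/\kappa$.

Let $t<t'$ be Lebesgue points of $\pi_y$, and put $r=t'-t$. Halve $[t,t']$ repeatedly toward either endpoint. This shows that each of $\pi_y(t)$ and $\pi_y(t')$ differs from the mean over $[t,t']$ by at most

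$$\kappa^{-1}\sum_{j\ge1}\mu(2^{-j}r)\le\frac{\bar\mu(r)}{\kappa\log2}.$$

Hence $\pi_y$ has a continuous representative with modulus $C\bar\mu$. Its value at $t$ is linear in $y$. It is bounded on the unit sphere because $\int_T\pi_y$ is. This defines $\tilde\pi(t)\in Y^*$. □

In Stieltjes integrals and in Theorem 1, $\pi$ denotes $\tilde\pi$ under the first alternative of (H2). Under the second it denotes the representative that is right continuous on $[0,1)$ and left continuous at $1$. Integrals of $\pi$ against step functions are unchanged, and Lemma 1 applies in both cases.

The next lemma is the main step. The trace of a field need not be an arc, so it cannot itself serve as a variation.

**Lemma 4.** *Let $z$ be a weak local solution, and assume (H1) and (H2). Every descent field with $w=\dot h$ satisfies*

$$\int_Tc\,dt+\int_T\langle\pi,dg\rangle\ge0. \tag{3.3}$$

*If $h$ and $G$ vanish at $t=0$ and $t=1$, optimality with fixed endpoints suffices.*

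**Proof.** *Choice of scales.* By (A) and the monotonicity of $m\mu$, there are $\delta_n\to0$ with $1/\delta_n\in\mathbb N$ and $m(\delta_n)\mu(\delta_n)/\delta_n\to0$. Choose $\sigma_n\in(0,1]$ such that

$$\Theta_n:=\Psi(\sigma_n)+\omega(\sigma_n\delta_n)\le2\sigma_n\mu(\delta_n),$$

and put

$$\eta_n=4Hm(\delta_n),\qquad\lambda_n=\sigma_n\delta_n/\eta_n .$$

Since $\Psi(\sigma)/\sigma$ is positive and nondecreasing, $\sigma_n\to0$. Since $m(\delta)/\delta\ge m(1)$ for $\delta\le1$, also $\lambda_n\to0$. Moreover

$$\Theta_n/\lambda_n\le8H\,m(\delta_n)\mu(\delta_n)/\delta_n\to0. \tag{3.4}$$

We take $n$ large and omit it from $\delta,\sigma,\eta,\lambda$.

*Construction of the variation.* Put $R=\|h\|_\infty+\sup|G|$. Choose an integer $N$ so that $\tau=\lambda/N$ satisfies $R\tau\le\delta$. Define maps $T\to Y$ by

$$\Gamma^0=0,\qquad g^i(t)=G\big(t,\,i\tau h(t)+\Gamma^i(t)\big),\qquad\Gamma^{i+1}=\Gamma^i+\tau Qg^i\qquad(0\le i<N).$$

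The second argument of $G$ has norm at most $R\lambda<\varepsilon$. We claim that

$$[g^i]\le2H,\qquad\operatorname{Lip}\Gamma^i\le2Hi\tau\,m(\delta)/\delta\le\sigma/2 .$$

Indeed, the second bound gives $\operatorname{Lip}(i\tau h+\Gamma^i)\le\lambda\|\dot h\|_\infty+\sigma/2\le1$. The first bound follows because $m(2r)\le2m(r)$. Then (2.2) gives the second bound for $i+1$.

Let $g_n=\Gamma^N/\lambda$, which is the average of the $Qg^i$. It is piecewise affine, and

$$[g_n]\le6H,\qquad\|g_n-g\|_\infty\le2Hm(\delta)+Hm(R\lambda)\to0,\qquad|\lambda\dot g_n|\le\sigma. \tag{3.5}$$

The variation is $x_n=\lambda(h+g_n)$. Both $x_n$ and $\dot x_n$ tend to $0$ uniformly. If $h$ and $G$ vanish at the endpoints, so does $x_n$.

*Estimate at a fixed time.* Fix $t$ outside the mesh points and the exceptional null sets. Let $\Gamma(s)$, $0\le s\le\lambda$, be the polygon with $\Gamma(i\tau)=\Gamma^i(t)$, and put

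$$\chi(s)=\big(sh(t)+\Gamma(s),\ \lambda\dot g_n(t)+s\dot h(t)\big).$$

This path joins $(0,\lambda\dot g_n(t))$ to $(x_n(t),\dot x_n(t))$. By (H1),

$$\Lambda_t(\chi(0))\le\lambda\langle\pi(t),\dot g_n(t)\rangle+\Psi(\sigma). \tag{3.6}$$

For $0<\varepsilon'<\eta$ let $K$ be the closure of $(\eta B_Y\times\{0\})+\varepsilon'B_{X\times X}$. The elements of $\lambda K$ have norm at most $2\sigma\delta\le\delta$. In particular $\chi([0,\lambda])+\lambda K$ shrinks to $0$ as $n\to\infty$, uniformly in $t$ and $\varepsilon'$.

Let $i\tau\le s<(i+1)\tau$ and $(x,v)\in\chi(s)+sK$. Then $x$ lies within $2\delta$ of $i\tau h(t)+\Gamma^i(t)$, so

$$|G(t,x)-Qg^i(t)|\le Hm(2\delta)+2Hm(\delta)\le\eta .$$

Hence the direction $d=(h(t)+G(t,x),\dot h(t))$ belongs to $\chi'_+(s)+\operatorname{Int}K$.

Lemma 2 therefore applies to $f=\Lambda_t$ with either of two constants:

- With $c'=k(t)+1$, by (3.1), for all $n$ beyond an index independent of $t$.
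- With $c'=c(t)+\nu$, for any $\nu>0$ and all $n\ge n(t,\nu)$, by (3.2). Indeed, at the points $\chi(s)+u$ with $(s,u)\in S$, the values of $\Lambda_t$ tend uniformly to $0$. The upper bound comes from (3.6) and the definition of $S$, and the lower bound from lower semicontinuity.

In either case we get $u\in\lambda K$ with $\Lambda_t(\chi(\lambda)+u)\le\Lambda_t(\chi(0))+c'\lambda$. Write $u=(y,0)+u'$ with $y\in Y$, $|y|\le\lambda\eta=\sigma\delta$ and $|u'|\le2\lambda\varepsilon'$. By (H1), removing $y$ costs at most $\omega(\sigma\delta)$. Let $\varepsilon'\downarrow0$. Lower semicontinuity and (3.6) give

$$D_n(t):=\frac{\Lambda_t(x_n,\dot x_n)-\Theta_n}{\lambda}-\langle\pi(t),\dot g_n(t)\rangle\le c'.$$

*Passage to the limit.* The functions $D_n$ are measurable, $D_n\le k+1$, and $\limsup_nD_n\le c$ a.e. By Fatou's lemma, $\limsup_n\int_TD_n\le\int_Tc$. On the other hand, optimality gives

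$$\int_TD_n\,dt\ge-\Theta_n/\lambda_n-\int_T\langle\pi,dg_n\rangle .$$

By (3.4), (3.5) and Lemma 1(i), the right side tends to $-\int_T\langle\pi,dg\rangle$. □

## 4. Euler-Lagrange Inclusion

We call $\alpha:T\to X^*$ *regulated* if it is bounded and each $\langle\alpha,s\rangle$ has one-sided limits, is right continuous on $[0,1)$, and is left continuous at $1$. For a trace $e=h+g$ we put

$$\int\langle\alpha,de\rangle=\int\langle\alpha,\dot h\rangle\,dt+\int\langle\alpha|_Y,dg\rangle .$$

We write $\dot\alpha(t)[s]$ for the derivative of $\tau\mapsto\langle\alpha(\tau),s\rangle$ at $\tau=t$. It is linear in $s$ on the subspace where it exists.

**Theorem 1.** *Let $X$ be a Banach space and $z$ a weak local solution of $(P)$. Assume (H1)–(H3). Then there are $\lambda_0\in\{0,1\}$ and a regulated $\alpha:T\to X^*$, not both zero, such that $\alpha|_Y=\lambda_0\pi$ and the following hold.*

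*(a) For every descent field,*

$$\int_T\langle\alpha,w\rangle\,dt-\int_T\langle\alpha,de\rangle\le\lambda_0\int_Tc\,dt. \tag{4.1}$$

*(b) For every descent field and a.a. $t$, the derivative $\dot\alpha(t)[e(t)]$ exists and*

$$\dot\alpha(t)[e(t)]+\langle\alpha(t),w(t)\rangle\le\lambda_0c(t). \tag{4.2}$$

*(c) Assume also (H4). Then for a.a. $t$,*

$$(\xi,\alpha(t))\in\lambda_0\circ\partial^\uparrow L_t(z(t),\dot z(t)) \tag{4.3}$$

*for every $\xi\in X^*$ such that $\langle\xi,e_j(t)\rangle=\dot\alpha(t)[e_j(t)]$ for all $j$. If $\dim X<\infty$, such a $\xi$ exists for a.a. $t$. In general one can take for $\xi$ the weak\* derivative of $\alpha$ wherever it exists.*

*If $w_0=\dot h_0$ in (H3), then $\lambda_0=1$. This applies when $L$ is Lipschitz in the velocity. In that case (b) and (c) also hold for fixed endpoints, with $\lambda_0=1$ and $\alpha$ defined on $(0,1)$.*

**Proof.** *Step 1: separation.* Consider

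$$\mathcal C=\Big\{(w-\dot h,\,r):\ (h,G,w,c)\text{ is a descent field},\ r>\int_Tc\,dt+\int_T\langle\pi,dg\rangle\Big\}.$$

This is a convex subset of $C(T,X)\times\mathbb R$. It has interior points by (H3)(a), and it omits $(0,0)$ by Lemma 4. It contains $(0,r)$ for all $r>0$. Separation gives $\ell\in C(T,X)^*$ and $\lambda_0\in\{0,1\}$, not both zero, such that

$$\ell(w-\dot h)\le\lambda_0\Big(\int_Tc\,dt+\int_T\langle\pi,dg\rangle\Big) \tag{4.4}$$

for every descent field. If $w_0=\dot h_0$ and $\lambda_0=0$, then $\ell\le0$ near $0$. This forces $\ell=0$, which is excluded.

*Step 2: $\ell$ is a function.* For $s\in X$, the functional $\varphi\mapsto\ell(\varphi s)$ is a measure $\ell_s$ on $T$. We regard it as a measure on $\mathbb R$.

Let $I\subset\mathbb R$ be an open interval, and let $F$ be a descent field with $h\equiv s$ on $I\cap T$. Extend $M(t)=\int_0^t\langle\pi,dg\rangle$ continuously by constants outside $T$, and put

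$$\nu=\ell_s+\lambda_0\big(1_T\langle\pi,g\rangle-M\big)\,dt .$$

Apply (4.4) to $\varphi F$, where $0\le\varphi\in C_c^1(I)$. Lemma 1(ii) gives

$$-\int\dot\varphi\,d\nu\le\lambda_0\int_T\varphi c\,dt-\ell(\varphi w).$$

The distributional derivative of $\nu$ on $I$ is bounded above by a finite measure, so it is a Radon measure. Thus $\nu$ has a density of locally bounded variation on $I$. It follows that $\ell_s$ has a density with finite one-sided limits on $I$.

By (H3)(b), linearity and compactness, every $\ell_s$ has a bounded density $\alpha_s$ on $T$ with one-sided limits. Choose it right continuous on $[0,1)$ and left continuous at $1$. Then $\alpha_s(t)=\lim_n\ell(\rho_ns)$, where $\rho_n$ is a one-sided continuous approximate identity at $t$. By the Banach–Steinhaus theorem, $\alpha_s(t)=\langle\alpha(t),s\rangle$ for some $\alpha(t)\in X^*$. A second application shows that $\alpha$ is bounded.

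Finite sums $\sum\varphi_is_i$ are dense in $C(T,X)$. Hence, for every $u\in C(T,X)$, the function $\langle\alpha,u\rangle$ has one-sided limits and is right continuous on $[0,1)$, and $\ell(u)=\int_T\langle\alpha,u\rangle\,dt$. In particular $(\lambda_0,\alpha)\ne0$.

Apply (4.4) to $\pm(\varphi y,-\varphi y,0,0)$, where $y\in Y$. This gives

$$\int_T\dot\varphi\,\big(\langle\alpha,y\rangle-\lambda_0\langle\pi,y\rangle\big)\,dt=0\qquad\text{for all }\varphi\in C^1(T).$$

So $\alpha|_Y=\lambda_0\pi$, and (4.4) becomes (4.1).

*Step 3: differentiation.* For a descent field $F$ put

$$N(t)=\langle\alpha(t),e(t)\rangle-\int_{1/2}^t\langle\alpha,de\rangle+\int_{1/2}^t\big(\langle\alpha,w\rangle-\lambda_0c\big). \tag{4.5}$$

Apply (4.1) to $\varphi F$, where $0\le\varphi\in C_c^1(0,1)$. By Lemma 1(ii) the result is $-\int\dot\varphi N\,dt\le0$. Since $N$ is right continuous, it is nonincreasing on $(0,1)$. Now

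$$\begin{aligned}\langle\alpha(\tau)-\alpha(t),e(t)\rangle={}&N(\tau)-N(t)-\int_t^\tau\big(\langle\alpha,w\rangle-\lambda_0c\big)\\&+\Big[\int_t^\tau\langle\alpha,de\rangle-\langle\alpha(\tau),e(\tau)-e(t)\rangle\Big].\end{aligned}$$

The contribution of $g$ to the bracket is $o(|\tau-t|)$ for a.a. $t$, by Lemma 1(iii). Since $\alpha$ is bounded and $\dot h$ is continuous, the contribution of $h$ is $o(|\tau-t|)$ at each continuity point of $\langle\alpha,\dot h\rangle$. This excludes only countably many $t$. Divide by $\tau-t$. Since $N$ has a finite nonpositive derivative a.e., (b) follows.

*Step 4: the inclusion.* Outside one null set, (4.2) holds for all the $F_j$. Let $t$ lie outside this set, and let $\xi$ be as in (c). The inequality $\langle\xi,s\rangle+\langle\alpha(t),v\rangle\le\lambda_0r$ holds for each generator $(s,v,r)$ in (H4). It therefore holds on $\operatorname{epi}L_t^\uparrow(z,\dot z;\cdot)$, which is (4.3). If $\dim X<\infty$, any linear extension of $\dot\alpha(t)[\cdot]$ serves as $\xi$.

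*Step 5: fixed endpoints.* Form $\mathcal C$ using only fields for which $h$ and $G$ vanish at $t=0,1$. Lemma 4 still applies, and the fields $(0,0,u,k)$ give interior points and $\lambda_0=1$. Repeat Steps 2–4 on $(0,1)$, with $\varphi$ of compact support. Now $\alpha$ is locally bounded, and $\alpha|_Y-\pi$ is constant. A constant contributes nothing to an integral against $d(\varphi g)$, so (4.1) holds for $\varphi F$. Steps 3 and 4 need nothing more. □

Condition (A) cannot be weakened for any choice of the moduli, even when the solution and its momentum vanish identically.

**Theorem 2.** *Suppose that $(\omega,\Psi,m)$ violates (A). Let $X=\mathbb R^2$ with the Euclidean norm, and $Y=\{0\}\times\mathbb R$. There are $\varepsilon>0$ and $W:T\to\mathbb R$ with $[W]<\infty$ such that the Lagrangian*

$$L_t(x,v)=\Psi(|v|)+\omega\big(|x_2-W(t)x_1|\big)-\varepsilon x_1$$

*has the following properties.*

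*(a) The arc $z=0$ minimizes $J$ among all $x\in A_X^1$ of sufficiently small uniform norm.*

*(b) (H1) holds with $\pi=0$, and (H3) and (H4) hold.*

*(c) No nonzero pair $(\lambda_0,\alpha)$ with $\alpha$ regulated satisfies conclusion (b) of Theorem 1, and no $\alpha$ satisfies (1.1).*

*In particular, for power moduli the bound (2.1) is sharp, and Theorem 1 fails at equality.*

**Proof.** There is $a_0>0$ with $m(r)\mu(r)\ge a_0r$ on $(0,1]$. Since $\mu(0+)=0$, we have $m(r)/r\to\infty$ as $r\downarrow0$. Also $\omega(r)/r\to\infty$, for otherwise $\mu(r)=O(r)$ and (A) would hold. After multiplying $m$ by a constant, we may assume $m(1)\le1/4$.

*Step 1: the function $W$.* For an interval $I$ consider the seminorm $O_I(f)=\inf_{b\in\mathbb R}|I|^{-1}\int_I|f-b|$. We construct $W$ and $a_1\in(0,1]$ such that

$$[W]\le4,\qquad|W|\le1,\qquad O_I(W)\ge a_1m(|I|)\quad\text{for all intervals }I\subset T. \tag{4.6}$$

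We shall use the following remark. If $r\le|I|$, disjoint subintervals $I'$ of length $r$ cover at least half of $I$, so $O_I(f)\ge\frac12\min O_{I'}(f)$.

Put $N=300$ and $r_0=1$. Let $r_{j+1}$ be the largest $r$ such that

$$m(r)\le m(r_j)/N\qquad\text{and}\qquad m(r)/r\ge Nm(r_j)/r_j .$$

Then $r_j\downarrow0$, and at $r=r_{j+1}$ one of the two inequalities is an equality. Define

$$W=\sum_{j\ge0}W_j,\qquad W_j(t)=m(r_j)\operatorname{dist}(t/r_j,\mathbb Z),\qquad b_j(\delta)=m(r_j)\min\{1,\delta/r_j\}.$$

If $|I|=\delta$, then

$$b_j(\delta)/72\le O_I(W_j)\le\operatorname{osc}_IW_j\le b_j(\delta).$$

For $\delta\le r_j$ the lower bound holds even with $36$, because $W_j$ is affine on a third of $I$. For larger $\delta$ it follows from the remark.

Since $b_i(r_j)\le N^{-|i-j|}m(r_j)$, we get $O_I(W)\ge m(r_j)/144$ when $|I|=r_j$. For $r_{j+1}\le\delta=|I|\le r_j$, the remark and the triangle inequality give

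$$O_I(W)\ge\frac{m(r_{j+1})}{288},\qquad O_I(W)\ge\frac{b_j(\delta)}{144}-2m(r_{j+1}),$$

$$\operatorname{osc}_IW\le2b_j(\delta)+2m(r_{j+1})\le4m(\delta).$$

The equality in the definition of $r_{j+1}$ gives $m(\delta)\le N\max\{b_j(\delta),m(r_{j+1})\}$. Together with $W(0)=0$, these bounds prove (4.6).

*Step 2: a scale for each height.* Put $\eta=a_1/4$. For $\lambda>0$ consider

$$\frac{\Psi(\eta\lambda m(\delta)/\delta)}{\omega(\eta\lambda m(\delta))},\qquad0<\delta\le1 .$$

This quotient is continuous and strictly decreasing in $\delta$, and tends to $\infty$ as $\delta\downarrow0$. It is nondecreasing in $\lambda$, since $\Psi$ is convex and $\omega$ is concave. At $\delta=1$ it tends to $0$ with $\lambda$. So, for some $\lambda_*>0$ and all $0<\lambda\le\lambda_*$, it equals $1$ at a unique $\delta=\delta(\lambda)$, and $\delta(\lambda)$ is nondecreasing.

Put $\sigma=\eta\lambda m(\delta)/\delta$. Since $\Psi(\sigma)\le\omega(\eta\lambda m(1))$, we may decrease $\lambda_*$ so that $\sigma\le1$. Then

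$$\Psi(\sigma)=\omega(\sigma\delta)\ge\tfrac12\sigma\mu(\delta)\ge\tfrac12\eta a_0\lambda. \tag{4.7}$$

*Step 3: a local bound.* Let $x\in A_X^1$ with $\|x_1\|_\infty\le\lambda_*$. Put

$$y=x_2-Wx_1,\qquad\mathcal E(I)=\int_I\big(\Psi(|\dot x|)+\omega(|y|)\big)\,dt .$$

Suppose that $t_0\in I\subset T$, $|x_1(t_0)|=\lambda>0$ and $|I|=\delta=\delta(\lambda)$. We claim that

$$\mathcal E(I)\ge a_2\lambda\delta,\qquad\text{where }a_2=\eta a_0a_1/64. \tag{4.8}$$

If $\int_I|\dot x|\ge\sigma\delta$, Jensen's inequality gives $\mathcal E(I)\ge\delta\Psi(\sigma)$, and (4.7) applies.

Otherwise put $b=\lambda m(\delta)$. On $I$, the function $y$ differs from $x_2(t_0)-x_1(t_0)W$ by at most $2\sigma\delta=a_1b/2$. By (4.6), the mean of $|y|$ over $I$ is at least $a_1b/2$, and $\operatorname{osc}_Iy\le8b$. Hence either $|y|\ge8b$ throughout $I$, or $|y|\le16b$ throughout $I$. In the second case $\omega(|y|)\ge|y|\,\omega(16b)/(16b)$. In both cases

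$$\int_I\omega(|y|)\,dt\ge\frac{a_1}{32}\,\delta\,\omega(b)\ge\frac{a_1}{32}\,\delta\,\omega(\sigma\delta),$$

and (4.8) follows from (4.7).

*Step 4: optimality.* Fix $\nu\in(0,\lambda_*]$. Choose $t_1$ maximizing $|x_1|$ on the compact set $\{|x_1|\ge\nu\}$, if this set is nonempty. Put $\lambda_1=|x_1(t_1)|$ and $\delta_1=\delta(\lambda_1)$. Remove $(t_1-2\delta_1,t_1+2\delta_1)$ from the set, and repeat. The $\delta_i$ are nonincreasing and at least $\delta(\nu)$, so the process stops.

Choose intervals $I_i\subset T$ of length $\delta_i$ containing $t_i$. Their interiors are disjoint, because $|t_j-t_i|\ge2\delta_i\ge\delta_i+\delta_j$ for $j>i$. By (4.8),

$$\int_{\{|x_1|\ge\nu\}}|x_1|\,dt\le4\sum_i\lambda_i\delta_i\le\frac4{a_2}\,\mathcal E(T).$$

Let $\nu\downarrow0$ and take $\varepsilon=a_2/4$. Then $J(x)\ge0=J(0)$, which proves (a).

*Step 5: failure of the inclusion.* Hypothesis (H1) is immediate. The function $L_t$ is affine in the direction $((1,W(t)),0)$, and the slopes of $\Psi$ tend to $0$ at $0$. Therefore

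$$\pm\big((1,0),\,(0,W(t)),\,0,\,-\varepsilon\big)\qquad\text{and}\qquad(0,0,u,0),\quad u\in C(T,X),$$

are descent fields. Together with the fields $(y,-y,0,0)$, $y\in Y$, they give (H3). Difference quotients based at the origin supply the matching lower bound in the formula

$$L_t^\uparrow(0,0;s,v)=\begin{cases}-\varepsilon s_1&\text{if }s_2=W(t)s_1,\\+\infty&\text{otherwise.}\end{cases}$$

Here we used $\omega(r)/r\to\infty$. This gives (H4).

Either (4.2) or (1.1) forces $\alpha=0$ a.e. Thus $\lambda_0=1$, and the direction $(1,W(t))$ yields $0\le-\varepsilon$, which is false. □

We now return to the setting of [12]. For $t_0\in T$, let $D(t_0)$ be the set of directions $d\in X\times X$ in which $L$ is *pseudo locally Lipschitz near $t_0$*. This means that, for some $\varepsilon>0$ and $k\in L^1(T)$,

$$\Lambda_t(\zeta+\tau d')-\Lambda_t(\zeta)\le\tau k(t) \tag{4.9}$$

for a.a. $t\in T$ with $|t-t_0|<\varepsilon$, and all $|\zeta|<\varepsilon$, $|d'-d|<\varepsilon$, $0<\tau<\varepsilon$. Hypotheses (i) and (ii) of [12, Theorem 1] imply the assumptions on $L$ in the next theorem.

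**Theorem 3.** *Let $X$ be separable, let $L$ be finite, measurable in $t$ and continuous in $(x,v)$, and let $z$ be a weak local solution. Assume that $D(t)\neq\emptyset$ for all $t$, and that $\operatorname{Int}\operatorname{Dom}L_t^\uparrow(z,\dot z;\cdot)\subset D(t)$ for a.a. $t$.*

*Then (H1)–(H4) hold with $Y=\{0\}$ and $m(r)=r$. The function $\alpha$ of Theorem 1 has bounded variation and is weak\* differentiable a.e., and*

$$(\dot\alpha(t),\alpha(t))\in\lambda_0\circ\partial^\uparrow L_t(z,\dot z)\quad\text{for a.a. }t.$$

*We have $\lambda_0=1$ if $L$ is Lipschitz in the velocity, or if some $h\in C^1(T,X)$ satisfies $(h(t),\dot h(t))\in D(t)$ for all $t$. If every $D(t)$ contains a direction $(0,v)$, then $\alpha$ is absolutely continuous.*

**Proof.** Let $d=(s,v)\in D(t_0)$, and let $\varphi\ge0$ be a $C^1$ function supported in the time interval of (4.9). Then $\varphi\cdot(s',0,v+u,k)$ is a descent field whenever $|s'-s|<\varepsilon$ and $\|u\|_\infty<\varepsilon$. This gives (H3)(b), and a finite partition of unity gives (H3)(a). For an arc $h$ as in the statement, compactness of $T$ gives (H3)(a) with $h_0=h$ and $w_0=\dot h$.

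By (R2), $\Lambda_t^\uparrow(0;d)=\Lambda_t^\circ(0;d)\le k(t)$ for a.a. $t$ in the interval of (4.9). This quantity is measurable in $t$, because the upper limit can be taken over countable dense sets. It also majorizes $\limsup_{\zeta\to0}\Lambda_t^\uparrow(\zeta;d)$. Hence

$$\varphi\cdot\big(s,\,0,\,v,\,\max\{\Lambda_t^\uparrow(0;d),-j\}\big),\qquad j\in\mathbb N,$$

are descent fields.

Let $d$ run through a countable dense set $\Sigma\subset X\times X$. For each $d$, take countably many such $\varphi$ whose positivity sets cover the relatively open set $\{t:d\in D(t)\}$. For a.a. $t$, the cone generated as in (H4) contains every $(d,r)$ with $d\in\Sigma\cap\operatorname{Int}\operatorname{Dom}\Lambda_t^\uparrow(0;\cdot)$ and $r>\Lambda_t^\uparrow(0;d)$. By (R2) and the upper semicontinuity of $\Lambda_t^\circ(0;\cdot)$, these points are dense in the nonempty interior of the convex epigraph. This proves (H4).

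Next take $\varphi=1$ near $t_0$, and apply the monotonicity of (4.5) to $\varphi\cdot(s',0,v,k)$. For $t<\tau$ near $t_0$ we obtain $\langle\alpha(\tau)-\alpha(t),s'\rangle\le\int_t^\tau k_1$, where $k_1=|k|+|v|\sup\|\alpha\|$. Taking the supremum over $s'$ gives

$$\varepsilon\|\alpha(\tau)-\alpha(t)\|\le\int_t^\tau k_1-\langle\alpha(\tau)-\alpha(t),s\rangle .$$

The right side is additive over intervals. So $\alpha$ has bounded variation near $t_0$, and is absolutely continuous there if $s=0$. Compactness extends both conclusions to $T$.

At a.a. $t$, the difference quotients of $\alpha$ are bounded and converge on a countable dense subset of $X$. They therefore converge weak*, and Theorem 1(c) applies. □

The first example is a class of problems in which the cone of directions has no interior whenever a penalty is active.

**Example 1.** Let $X=\mathbb R^n$, $0<\beta<1$, and

$$L_t(x,v)=K_t(x,v)+\sum_{i=1}^l|g_i(t,x)|^\beta .$$

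Let $z$ be a Lipschitz weak local solution, with free or fixed endpoints. Assume the following.

- $K$ is measurable in $t$. Its gradient in $(x,v)$ is bounded and Lipschitz on a ball of fixed radius about $(z(t),\dot z(t))$, uniformly in $t$.
- The $g_i$ are continuous, and the $\nabla_xg_i$ are $\theta$-Hölder in $(t,x)$, where $2(1-\beta)/(2-\beta)<\theta\le1$.
- For each $t$, the gradients $\nabla_xg_i(t,z(t))$ with $i\in\mathcal A(t)=\{i:g_i(t,z(t))=0\}$ are linearly independent.

Then $\nabla_vK_t(z,\dot z)$ has a representative $\alpha$ that is Hölder of order $\beta/(2-\beta)$, and (4.3) holds with $\lambda_0=1$. Explicitly, for a.a. $t$ and every $s$ orthogonal to the active gradients,

$$\dot\alpha(t)[s]=\Big\langle\nabla_xK_t+\sum_{i\notin\mathcal A(t)}\beta|g_i|^{\beta-2}g_i\nabla_xg_i,\ s\Big\rangle ,$$

where all functions are evaluated along $z$. By Theorem 2 the bound on $\theta$ is sharp in this class. For $\beta=1/2$ it reads $\theta>2/3$.

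**Solution.** Take $Y=X$, $\omega(r)=Cr^\beta$, $\Psi(\sigma)=C\sigma^2$, $m(r)=r^\theta$ and $\pi=\nabla_vK_t(z,\dot z)$. Then (H1)–(H3) hold, and $L$ is Lipschitz in the velocity. Let $u$ run through a basis of $\mathbb R^n$. The descent fields $\pm(0,0,u,\langle\pi,u\rangle)$ give $\alpha=\pi$ a.e. Lemma 3 gives the Hölder exponent.

Fix $t_0$ and put $\mathcal A=\mathcal A(t_0)$. For $(t,x)$ near $(t_0,0)$, let $P(t,x)$ be the orthogonal projection onto the subspace orthogonal to the vectors $\nabla_xg_i(t,z(t)+x)$, $i\in\mathcal A$. It is $\theta$-Hölder. By the implicit function theorem, a small step from a point near $z(t)+x$ in the direction $P(t,x)u$ preserves these $g_i$ after an $o(1)$ correction of the direction. The other terms of $L_t$ are of class $C^1$ there.

Hence, for a cutoff $\varphi$ at $t_0$, the maps $G=\pm\varphi Pu$ with $h=w=0$ define descent fields. For $c(t)$ we take the derivative of the $C^1$ terms in the direction $G(t,0)$. Countably many cutoffs cover each set $\{t:\mathcal A(t)=\mathcal A\}$.

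Difference quotients based at $(z,\dot z)$ show that $L_t^\uparrow(z,\dot z;s,v)$ is at least the derivative of the $C^1$ terms. They also show that it is $+\infty$ unless $s$ is orthogonal to the active gradients. So (H4) holds, and Theorem 1 gives the assertions. □

The second example explains why Theorem 3 gives only bounded variation in general.

**Example 2.** Let $V:\mathbb R\to\mathbb R$ be bounded, continuous and strictly increasing, with $V'=0$ a.e. Put

$$L(x,v)=\tfrac12(v-1)^2+\tfrac12x^2+V(x).$$

Then $(P)$ has a solution $z\in A^2_{\mathbb R}$ at which the hypotheses of [12, Theorem 1] hold, but no absolutely continuous $\alpha$ satisfies (1.1). Here we read hypothesis (iii) of [12] as $L_t^\uparrow(z,\dot z;0,0)=0$, and the symbol $\mathcal L$ in (iv), which is not defined there, as $\int L_t^\uparrow(z,\dot z;\cdot)\,dt$.

**Solution.** A minimizer $z$ exists by the direct method. It is not constant, since subtracting $\kappa(1-t/\tau)_+$ from a constant arc lowers $J$ when $\tau$ and $\kappa/\tau$ are small. Variations of the time parameter, which do not differentiate $V$, give

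$$\tfrac12\dot z^2=\tfrac12z^2+V(z)+\text{const}\quad\text{a.e.} \tag{4.10}$$

In particular $\dot z$ is bounded. By the monotonicity of $V$, the Lagrangian is pseudo locally Lipschitz, with bounded $k$, in every direction $(s,v)$ with $s<0$.

For $s\le0$ we have $V^\uparrow(x;s)=0$, because $V$ increases and $V'=0$ on a dense set. For $s>0$ we have $V^\uparrow(x;s)=+\infty$. Otherwise (R2), applied at $d=0$, would make $V$ Lipschitz near $x$, and hence constant there. So $\operatorname{Dom}L_t^\uparrow(z,\dot z;\cdot)=(-\infty,0]\times\mathbb R$ for all $t$, and the hypotheses of [12] hold.

Suppose that an absolutely continuous $\alpha$ satisfies (1.1). Then $\dot z=\alpha+1$ a.e., so $z$ is of class $C^1$ with an absolutely continuous derivative. On some compact interval $\dot z$ does not vanish. By (4.10), $V$ is absolutely continuous on the image of this interval, and is therefore constant there. This contradicts strict monotonicity. □
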